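# Parallel lower bounds for identifying the contact interface of a discretized elastic cantilever and membrane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that exact identification of the contact interface is inherently sequential for two discretized frictionless contact problems in which the obstacle is flat and only the nodal load varies. The first is a slender homogeneous 3D cantilever, assembled from a growing number of identical cubic subdomains discretized by boundary or finite elements. With $N$ unknowns, its contact set can change $2^{\Omega(N)}$ times as the load moves along a segment. It follows unconditionally that an algorithm using arithmetic operations and comparisons needs $\Omega(\sqrt N)$ parallel steps to find the contact set, even with $2^{\sqrt N}$ processors and exact linear boundary value solves at unit cost. The second is the five-point obstacle problem on a square, for which we obtain $\Omega(N^{1/16})$ steps with polynomially many processors. Deciding whether a node is in contact is P-complete for the cantilever with any rational subdomain matrix, and for the obstacle problem even with bounded integer loads. The hard loads produce exponentially small gaps, so the results concern exact contact sets or high accuracy and are consistent with scalability at fixed precision.

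**Keywords:** contact problems, boundary elements, BETI, obstacle problem, parallel complexity, P-completeness.

**AMS Subject Classifications:** 65K15, 65N38, 65Y05, 68Q17, 74M15

## 1 Introduction

A frictionless contact problem becomes linear once its contact interface is known. Bouchala, Dostál, and Sadowská [1] begin their analysis of Total BETI from the expectation that finding this interface makes contact more expensive than linear elasticity, so that a scalable method must in some sense obtain it for free. Building on [5, 9], they reach a fixed relative residual in a bounded number of matrix–vector multiplications when the ratio $H/h$ is bounded. This leaves the expectation itself undecided. Can the interface be found at the price of a few linear problems, or in the polylogarithmic parallel time that suffices for linear systems [3]?

Let us recall what is known. Efficient sequential solvers include Schöberl's method for the Signorini problem [16] and the algorithm of Chen, Peng, and Wang [2], which solves obstacle problems for graph Laplacians in nearly linear time multiplied by $\log(1/\varepsilon)$. Vladu [19] notes that it is unclear how far the latter can be parallelized, and obtains parallel depth of order $N^{1/3}$ up to logarithmic factors. On the negative side, Papadopoulos and Hintermüller [15] study the mesh-dependent growth of iteration counts for a particular active set method. General linear programming is P-hard [4], parametric programs can have exponentially many breakpoints [11, 14], and Mulmuley [13] derived unconditional parallel lower bounds from breakpoint counts. In these three kinds of results the matrix or graph is designed to be difficult. In a contact problem, it is prescribed by the body and the discretization.

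The point of this paper is that the load alone can create the difficulty. We treat the model problem of [1] with the cube replaced by a row of $p$ cubes, and the standard five-point obstacle problem on a square. For arbitrary nodal loads, we prove the following.

* The contact set of the cantilever can change $2^{\Omega(N)}$ times along a segment of loads. That of the membrane can change $2^{\Omega(N^{1/8})}$ times along a parabola.
* In a model with exact arithmetic, comparisons, and linear solves at unit cost, finding either contact set takes $N^{\Omega(1)}$ parallel steps with polynomially many processors. A similar bound holds for sufficiently accurate displacements (Theorem 8.1). The algorithm may know the matrix completely.
* Deciding contact at a given node is P-complete for the membrane, and for the cantilever whenever its subdomain matrix is rational (Theorem 8.2).

The result for the membrane may be unexpected. Its graph is planar and its solution depends monotonically on the load, whereas planar monotone Boolean circuits can be evaluated in polylogarithmic parallel time [20].

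Both proofs make the contact conditions iterate a piecewise affine map of one real variable. In the cantilever, lifting off a support reverses the sign of the transmitted disturbance, which folds the variable. The maximum principle excludes such a reversal in the membrane, so there we represent the variable by parabolas with different centers. Storing a circuit in the digits of one number follows Karloff and Ruzzo [7]. The counting argument is a simple version of those of Mulmuley [13] and Telgarsky [18], and a related connection between folding and parabolas was used by Yarotsky [21].

Sections 2 and 3 introduce the problems and the recursion to be simulated. Sections 4 and 5 treat the cantilever, and Section 6 the membrane. Section 7 specifies the algorithms, and Section 8 contains the main results.

## 2 Model Contact Problems

Both problems have the form

$$\text{minimize}\quad \tfrac12u^\top Ku-f^\top u\quad\text{subject to}\quad u_i\ge0\ \text{ for } i\in\mathcal C, \tag{2.1}$$

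where $K\in\mathbb R^{N\times N}$ is symmetric positive definite. Writing $t:=Ku-f$, the solution $u=u(f)$ is characterized by

$$t_i=0\ \ (i\notin\mathcal C),\qquad u_i\ge0,\quad t_i\ge0,\quad u_it_i=0\ \ (i\in\mathcal C). \tag{2.2}$$

The *contact set* is $\{i\in\mathcal C:u_i=0\}$. The solution is positively homogeneous in $f$, and

$$\|u(f)-u(f')\|\le\|K^{-1}\|\,\|f-f'\|. \tag{2.3}$$

We write $x_+:=\max\{x,0\}$ and $\rho:=2-\sqrt3$.

**The cantilever.** Let $\Omega:=(0,1)\times(0,p)\times(0,1)$ be decomposed into $p$ unit cubes. Each carries a translate of the same finite set of nodes. This set contains the vertices, and the nodes match across the interfaces. Each cube has the same stiffness matrix $S$, about which we assume only the following.

**(S)** *The matrix $S$ is symmetric positive semidefinite, and its kernel consists exactly of the nodal values of the rigid body motions $a+b\times x$.*

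For a homogeneous isotropic compressible material, (S) holds for the symmetric Galerkin approximation of the Steklov–Poincaré operator in [1, Sections 4 and 5]. It also holds for standard conforming finite elements.

We assemble $K$ by identifying matching nodes and fixing the face $x_2=0$. The constrained unknowns are the vertical displacements of the remaining nodes on $x_3=0$. This is the Total BETI problem after elimination of its equality constraints, with the initial gap absorbed in the load. We keep $S$ fixed and let $p$ grow, so $H/h$ is constant and $N$ is proportional to $p$.

**The membrane.** The unknowns are indexed by $\{1,\dots,n\}^2$, and all $N=n^2$ of them are constrained. We put $(Ku)_i:=4u_i-\sum_{j\sim i}u_j$, where the sum runs over the four neighbors and $u=0$ outside the square.

The generic positive constants $c,C$ may depend on $S$ and its node set for the cantilever. They are absolute for the membrane.

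**Lemma 2.1** *For the cantilever, $\|K\|\le C$ and $\|K^{-1}\|\le Cp^4$.*

*Proof:* The first bound is immediate. Let $E_k$ be the contribution of the $k$th cube to $u^\top Ku$. By (S), there is a rigid motion $r_k$ with $|u-r_k|\le C\sqrt{E_k}$ at the nodes of that cube. A rigid motion bounded by one at the four vertices of a cross-section is bounded by $Cp$ in $\Omega$. Apply this to $r_1$ on the fixed face and to $r_{k+1}-r_k$ on the interfaces. We obtain

$$\|u\|_\infty\le Cp\sum_k\sqrt{E_k}\le Cp^{3/2}(u^\top Ku)^{1/2},$$

and $\|u\|^2\le Cp\|u\|_\infty^2$ completes the proof. □

## 3 Circuits and a Scalar Recursion

Recall that NC is the class of problems solvable by uniform Boolean circuits of polynomial size and polylogarithmic depth. We use P-completeness with respect to NC reductions. A P-complete problem belongs to NC only if $\mathrm P=\mathrm{NC}$.

A *NOR circuit* consists of gates $1,\dots,m$, each having at most two distinct predecessors among the earlier gates. A gate is true if and only if none of its predecessors is true. Deciding whether gate $m$ is true is P-complete [6].

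Let $a_{j,0}\in[-\frac1{15},0]$, $a_{j,1}:=1$, and $a_{j,2}:=2$. We call $x_1,\dots,x_m$ an *admissible orbit* if there are digits $d_j\in\{0,1,2\}$ such that

$$0\le x_j-d_j\le\tfrac2{15},\qquad x_{j+1}=16(x_j-a_{j,d_j})\ \ (j<m),\qquad x_m=d_m. \tag{3.1}$$

In particular, $0\le x_j-a_{j,d_j}=x_{j+1}/16\le\frac2{15}$ for $j<m$.

**Lemma 3.1** (i) *If all $a_{j,0}=0$, then for any digits $d_j$ the number $x_1=\sum_{j=1}^m d_j16^{1-j}$ starts an admissible orbit with these digits.*

(ii) *Given a NOR circuit, let $a_{j,0}:=-\sum_i16^{j-i}$, where $i$ runs over the successors of gate $j$. Then $x_1=0$ starts an admissible orbit, and gate $m$ is true if and only if $d_m=0$.*

*Proof:* In (i), the recursion shifts the digits. In (ii), let $n_{i,j}\in\{0,1,2\}$ count the true predecessors of gate $i$ with index less than $j$, and put

$$x_j:=\sum_{i=j}^m n_{i,j}16^{j-i},\qquad d_j:=n_{j,j}.$$

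Gate $j$ is true exactly when $d_j=0$. Subtracting $a_{j,d_j}$ removes the leading digit and, exactly in that case, increments the counts of the successors. This gives (3.1). □

## 4 The Bar on Equidistant Supports

Extend the row of cubes infinitely in both directions, and denote its stiffness operator by $K_\infty$. Let $u_k$ collect the displacements of the nodes with $k\le x_2<k+1$. Then $K_\infty$ is a block tridiagonal Toeplitz operator. Its Hermitian symbol $\widehat K(\xi)$ is defined by

$$(K_\infty u)_k=e^{\mathrm ik\xi}\widehat K(\xi)\hat u\quad\text{for } u_k=e^{\mathrm ik\xi}\hat u,$$

and $\hat u^*\widehat K(\xi)\hat u$ is the energy of this field in one cube. Let $\mathbf e$ be the coordinate vector of the vertical displacement at the origin.

**Lemma 4.1** *For $0<|\xi|\le\pi$, the symbol is positive definite and $\|\widehat K(\xi)^{-1}\|\le C\xi^{-4}$. The function $g(\xi):=\mathbf e^\top\widehat K(\xi)^{-1}\mathbf e$ is even and rational in $e^{\mathrm i\xi}$. There is $\kappa>0$ such that*

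$$g(\xi)=\kappa\xi^{-4}+O(|\xi|^{-2})\quad\text{for }|\operatorname{Re}\xi|\le\pi,\ |\operatorname{Im}\xi|\le c. \tag{4.1}$$

*Proof:* Put $E:=\hat u^*\widehat K(\xi)\hat u$. On the first cube, the field differs from a complex rigid motion $r(x)=a+b\times x$ by $O(\sqrt E)$. With $e_2:=(0,1,0)$, the rigid motion $r(x+e_2)-e^{\mathrm i\xi}r(x)$ is therefore $O(\sqrt E)$ at the four vertices with $x_2=0$. Hence

$$|(1-e^{\mathrm i\xi})b|+|(1-e^{\mathrm i\xi})a+b\times e_2|\le C\sqrt E.$$

It follows that $\|\hat u\|\le C\xi^{-2}\sqrt E$, which proves the first assertion.

Next consider the bending field $e^{\mathrm i\xi x_2}(0,-\mathrm i\xi x_3,1)$. On the first cube it differs by $O(\xi^2)$ from the rigid motion $(0,-\mathrm i\xi x_3,1+\mathrm i\xi x_2)$. Thus $E\le C\xi^4$ and $\mathbf e^\top\hat u=1$, and the Cauchy–Schwarz inequality gives $g(\xi)\ge c\xi^{-4}$.

The function $g$ is rational in $e^{\mathrm i\xi}$ by Cramer's rule, and it is even because $\widehat K(-\xi)=\widehat K(\xi)^\top$. Its only pole in $[-\pi,\pi]$ is at zero and has order exactly four. This proves (4.1). □

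For an integer $\ell$, we call the vertex $(0,\ell j,0)$ the *$j$th support*. We now show that for large $\ell$ the supported bar reacts almost like a cardinal cubic spline [17].

**Lemma 4.2** *There are $\ell\in\mathbb N$, numbers $r\in(0.26,0.28)$ and $\gamma\in(4.3,4.4)$, a real even sequence $(A_j)$, and a nodal displacement $\varphi$ of the infinite bar with the following properties.*

1. *The field $\varphi$ decays exponentially. Its vertical component equals one at support $0$ and zero at all other supports. The only nonzero entries of $K_\infty\varphi$ are the vertical forces $A_j$ at the supports $j$.*
2. *Every finite principal submatrix of $(A_{i-j})$ is positive definite.*
3. *For $j\ge0$, we have $A_j=\gamma A_0(-r)^j+O(e^{-2j})$.*

*If $S$ is rational, then $r$, $\gamma$, and $A_0$ are algebraic.*

*Proof:* Define

$$g_\ell(\theta):=\frac1\ell\sum_{k\bmod\ell}g\Big(\frac{\theta+2\pi k}{\ell}\Big),\qquad A(\theta):=\frac1{g_\ell(\theta)}=\sum_jA_je^{-\mathrm ij\theta}.$$

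The function $A$ is even and rational in $e^{\mathrm i\theta}$. On the real axis it is positive, except for zeros of order four at $2\pi\mathbb Z$. This gives assertion 2.

By Lemma 4.1, $\hat\varphi(\xi):=A(\ell\xi)\widehat K(\xi)^{-1}\mathbf e$ is rational in $e^{\mathrm i\xi}$ and bounded on the real axis. Its Fourier coefficients therefore define an exponentially decaying real field $\varphi$, and $K_\infty\varphi$ has transform $A(\ell\xi)\mathbf e$. The vertical displacements at the supports have transform $A(\theta)g_\ell(\theta)=1$. This gives assertion 1.

For assertion 3, we use the identity

$$\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-4}=\frac{2+\cos\theta}{12(1-\cos\theta)^2}.$$

In the definition of $g_\ell$, choose the representatives $k$ so that the arguments have real parts in $[-\pi,\pi]$. Then (4.1) gives

$$h_\ell(\theta):=\frac{12(1-\cos\theta)^2}{\kappa\ell^3}\,g_\ell(\theta)=2+\cos\theta+O(\ell^{-2})$$

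uniformly for $|\operatorname{Im}\theta|\le2$. For large $\ell$, the function $h_\ell$ is holomorphic in this strip.

In the variable $w=e^{\mathrm i\theta}$, the function $2+\cos\theta$ has exactly one zero in the annulus $e^{-2}\le|w|\le1$, namely the simple interior zero $-\rho$. By Rouché's theorem, $h_\ell$ also has exactly one zero $-r$ there for large $\ell$. It is real by conjugation symmetry, and $r\to\rho=0.267\ldots$ as $\ell\to\infty$. Moving the contour in $A_j=\frac1{2\pi\mathrm i}\oint Aw^{j-1}\,dw$ to $|w|=e^{-2}$ yields

$$A_j=a(-r)^j+O(e^{-2j})$$

for a real number $a$.

Finally, $\kappa\ell^3A/12=(1-\cos\theta)^2/h_\ell$ converges to

$$\cos\theta-4+\frac9{2+\cos\theta}=\cos\theta-4+3\sqrt3\sum_j(-\rho)^{|j|}e^{-\mathrm ij\theta},$$

where the series is used for real $\theta$. The residue and the mean value converge as well. Thus $\gamma:=a/A_0\to3\sqrt3/(3\sqrt3-4)=4.344\ldots$, and it suffices to fix $\ell$ large. For rational $S$, the rational function $A$ has algebraic coefficients, so its poles, residues, and Fourier coefficients are algebraic. □

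From now on, $\ell$ is fixed and $\mu:=\gamma-1\in(3.3,3.4)$.

## 5 Contact Sets of the Cantilever

We choose $M$ supports whose indices form an arithmetic progression with even difference $L$, and call them *switches*. The load will press all other supports against the obstacle and lift all bottom nodes that are not supports.

**Lemma 5.1** *Let $z_1,\tau_1,\dots,\tau_M\in\mathbb R$. There are numbers $y_i,z_i,\eta_i$, continuous in $z_1$, such that*

$$y_i=(z_i-\tau_i+\eta_i)_+,\qquad z_{i+1}=z_i-\gamma y_i,\qquad \eta:=\max_i|\eta_i|\le C(3/5)^L\max_iy_i. \tag{5.1}$$

*For $p\ge CLM$, there are also an index $\iota\in\mathcal C$ and a load $f$, affine in $z_1$, with the following property. If $y_i\le10$ and $|z_1-\tau_i|\le10i$ for all $i$, then $\|f\|_\infty\le C$ and*

$$|u_\iota-G_+|+|t_\iota-A_0(-G)_+|\le Ce^{-cp},\qquad G:=r^{L(M-1)}(z_M-\tau_M+\eta_M). \tag{5.2}$$

*Proof:* Put $b_i:=A_0r^{L(i-1)}(\tau_i-z_1)$. By Lemma 4.2, the conditions

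$$v_i\ge0,\qquad q_i:=\sum_{k=1}^MA_{L(i-k)}v_k+b_i\ge0,\qquad v_iq_i=0 \tag{5.3}$$

have a unique solution, which is continuous in $z_1$. With $v_i=r^{L(i-1)}y_i$, they become

$$y_i=\Big(z_1-\tau_i-\sum_{k\ne i}\frac{A_{L(i-k)}}{A_0}r^{L(k-i)}y_k\Big)_+.$$

Since $L$ is even and $e^{-2}/r<3/5$, the coefficient of $y_k$ in the sum is $\gamma+O((3/5)^{L(i-k)})$ for $k<i$. For $k>i$ it is $O(r^{2L(k-i)})$. Set $z_i:=z_1-\gamma\sum_{k<i}y_k$, and define $\eta_i$ so that the expression in parentheses equals $z_i-\tau_i+\eta_i$. This gives (5.1), together with $v_M=G_+$ and $q_M=A_0(-G)_+$.

Place the switches in the middle third of the cantilever, and let $\iota$ correspond to the last one. Let $\varphi^{(i)}$ be $\varphi$ translated to switch $i$. Under the stated bounds, $\sum_iv_i\le C$. Hence the entries of $u^\infty:=\sum_iv_i\varphi^{(i)}$ and of $K_\infty u^\infty$ are bounded in modulus by a constant $C_0$.

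Let the vector $w$ equal $C_0$ at the constrained unknowns that do not belong to supports, and zero elsewhere. Let $\bar b$ have vertical components $b_i$ at the switches and $C_0$ at the other supports, and vanish elsewhere. Define

$$f:=Kw-\bar b. \tag{5.4}$$

This load is bounded and affine in $z_1$.

Let $\tilde u$ be the restriction of $u^\infty$ to the unknowns of the cantilever. The difference $e$ between $K\tilde u$ and the restriction of $K_\infty u^\infty$ is supported in the two end cubes. By exponential decay, $\|e\|\le Ce^{-cp}$. By (5.3) and the choice of $C_0$, the vector $w+\tilde u$ satisfies (2.2) for the load $f+e$, with gap $v_M$ and force $q_M$ at $\iota$. Now (5.2) follows from (2.3) and Lemma 2.1. □

**Theorem 5.1** *For every integer $1\le m\le cp$, there are $\iota\in\mathcal C$, parameters $s_0<\dots<s_{2^m}$, and an affine family of loads $f(s)$ with $\|f(s)\|_\infty\le1$ on $[s_0,s_{2^m}]$, such that the gaps $u_\iota(f(s_k))$ of the cantilever are alternately zero and at least $2^{-Cm}$.*

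*Proof:* Apply Lemma 5.1 with $M:=2m+1$, $\tau_i:=1-i$, and $z_1:=s\in[0.1,0.9]$. The continuous functions $Z_i(s):=z_i-\tau_i$ satisfy

$$Z_{i+1}=1+Z_i-\gamma(Z_i+\eta_i)_+\le1+\eta.$$

Thus $y_i\le1+2\eta$. By (5.1), a sufficiently large constant $L$ ensures $\eta\le10^{-3}$.

The map $F(Z):=1+Z-\gamma Z_+$ has Lipschitz constant $\mu$, so

$$|Z_{i+2}-F(F(Z_i))|\le\gamma^2\eta<0.02.$$

Moreover,

$$F(F(0.1))=1-\mu+0.1\mu^2<-1.2,\qquad F(F(1/\mu))=1,\qquad F(F(0.9))=2-0.9\mu<-0.97.$$

Suppose that $Z_i\le0.1$ at one end of a parameter interval and $Z_i\ge0.9$ at the other. By continuity, $Z_i$ takes the values $0.1$, $1/\mu$, $0.9$ in that interval, in this or the reverse order. At these three points, $Z_{i+2}$ is respectively below $-0.9$, above $0.9$, and below $-0.9$.

Starting from $Z_1=s$, induction gives $2^m+1$ ordered parameters at which $Z_M$ is alternately below $-0.9$ and above $0.9$. At these parameters, $G$ alternates in sign and $|G|\ge0.8r^{2Lm}$. If $m\le cp$ with $c$ small enough, the error in (5.2) is less than $\frac12\min\{1,A_0\}|G|$. Then $G<0$ implies $t_\iota>0$ and hence $u_\iota=0$, while $G>0$ implies $u_\iota\ge G/2$. Dividing the load by a constant completes the proof. □

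Three switches can also carry out one step of (3.1).

**Lemma 5.2** *Let $m$ be odd, and let $x_1=0$ start an admissible orbit. There are $p=O(m^2)$ and a load, given explicitly in terms of the $a_{j,d}$, such that $t_\iota\ge2^{-Cm^2}$ if $d_m=0$, and $u_\iota\ge2^{-Cm^2}$ otherwise.*

*Proof:* We first choose thresholds for the unperturbed recursion

$$z^\circ_1=0,\qquad z^\circ_{i+1}=z^\circ_i-\gamma(z^\circ_i-\tau_i)_+.$$

Put $\sigma_j:=(-\mu/16)^{j-1}$ and $\zeta_1:=0$. Define $\beta_j:=\zeta_j$ for odd $j$, $\beta_j:=\zeta_j+2\sigma_j$ for even $j$, and $\zeta_{j+1}:=\beta_j-|\sigma_j|$. We shall maintain

$$z^\circ_{3j-2}=\zeta_j+\sigma_jx_j. \tag{5.5}$$

At stage $j<m$, use the coordinate $X$ given by $z=\beta_j+|\sigma_j|X$. Initially $X=x_j$ for odd $j$ and $X=2-x_j$ for even $j$. Accordingly, put $\alpha_k:=a_{j,k}$ or $\alpha_k:=2-a_{j,2-k}$, so that $|\alpha_k-k|\le\frac1{15}$. For $k=d_j$ or $k=2-d_j$, respectively,

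$$|X-k|\le\tfrac2{15},\qquad|X-\alpha_k|\le\tfrac2{15}.$$

Let the next three thresholds have the $X$-coordinates $\vartheta_2,\vartheta_1,\vartheta_0$, in this order, where $\vartheta_k:=(\mu\alpha_k-1)/\gamma$. The bounds on $\mu$ give

$$\vartheta_2\in(1.2,1.4),\qquad\vartheta_1\in(0.4,0.6),\qquad\vartheta_0\in(-0.3,-0.15).$$

Thus the thresholds with index greater than $k$ leave $X$ unchanged. The threshold $\vartheta_k$ maps it to

$$X-\gamma(X-\vartheta_k)=-1-\mu(X-\alpha_k)<-\tfrac12,$$

and the remaining thresholds have no effect. Since $|\sigma_j|(X-\alpha_k)=\sigma_j(x_j-a_{j,d_j})$, this proves (5.5) for $j+1$.

Put $M:=3m-2$ and $\tau_M:=\zeta_m+\sigma_m/2$. Then

$$z^\circ_M-\tau_M=\sigma_m(d_m-\tfrac12),\qquad\sigma_m\ge5^{-m}.$$

The formulas also give $|\tau_i|\le10$ and $(z_i^\circ-\tau_i)_+\le2$.

For the perturbed recursion (5.1), the Lipschitz bound $\mu$ yields $|z_i-z_i^\circ|\le\gamma^i\eta$ by induction. Consequently,

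$$\max_i y_i\le2+2\gamma^M\eta,\qquad\eta\le C(3/5)^L(2+2\gamma^M\eta).$$

Taking $L$ to be a large even multiple of $m$, we get $\gamma^M\eta\le5^{-m}/8$. Hence $G$ has the sign of $d_m-\frac12$, and $|G|\ge r^{LM}5^{-m}/4$. The assertion follows from (5.2) when $p$ is a large multiple of $m^2$. □

## 6 Contact Sets of the Membrane

We first simulate (3.1) by monotone operations in which no two signals cross. A *row* is a finite list of nonnegative numbers. A *program* is a sequence of operations of the following four kinds:

(a) replace an entry by two adjacent copies;

(b) replace two adjacent entries by their sum;

(c) delete an entry;

(d) replace an entry $h$ by $(h-\tau)_+$ for a prescribed $\tau\ge0$.

Put $Q_\omega(x):=16-(x-\omega)^2$, and let $\omega_1,\omega_2,\dots$ be the alternating sequence $-1,3,-1,3,\dots$. On admissible orbits, $0\le Q_{\omega_i}(x_j)\le16$.

**Lemma 6.1** *Let $b\ge6$, and let all $a_{j,0}$ be integer multiples of $2^{-b}$. There is a program of $R=O(m^2b)$ operations, depending only on these coefficients and on $b$, with the following property. For every admissible orbit, it reduces the row $(Q_{\omega_i}(x_1))_{i=1}^m$ to one entry. The last operation is of kind (d) and produces $G_+$, where $G\ge1$ if $d_m=0$ and $G\le-1$ otherwise. A threshold used in operation number $k$ is at most $16\cdot2^k$.*

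*Proof:* Put $B:=b+2$ and $\lambda:=2^B/256\ge1$. Fix $j<m$ and $\omega\in\{-1,3\}$. We first convert the adjacent pair $Q_{-1}(x_j),Q_3(x_j)$ into $\lambda Q_\omega(x_{j+1})$.

For $d=0,1,2$, let

$$e_d:=a_{j,d}+\omega/16,\qquad\alpha_d:=(e_d+1)/4.$$

The numbers $0<\alpha_0<\alpha_1<\alpha_2<1$ are multiples of $2^{-B}$. Write

$$W(\alpha):=(1-\alpha)Q_{-1}(x_j)+\alpha Q_3(x_j)=16-16\alpha(1-\alpha)-(x_j-4\alpha+1)^2.$$

We produce the three entries $2^BW(\alpha_d)$ by bisection. At level $k$, we keep the entries $2^kW(\alpha)$ in increasing order of $\alpha$, where $\alpha$ runs over the endpoints of the half-open dyadic intervals of length $2^{-k}$ that contain some $\alpha_d$. There are at most six entries, and level zero is the given pair.

The endpoints of each such interval are adjacent in the row. To reach the next level, insert between them the sum of their copies, double the old entries by (a) and (b), and delete the entries no longer needed. At level $B$, keep only those belonging to the $\alpha_d$. This takes $O(b)$ operations.

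Three operations of kind (d) now give

$$2^B\big(\tfrac1{16}-(x_j-e_d)^2\big)_+,\qquad d=0,1,2.$$

For $d=d_j$, we have $x_j-e_d=(x_{j+1}-\omega)/16$, which has modulus less than $\frac14$. The $e_d$ are at least one apart, so the other two entries vanish. The sum of the three entries is therefore exactly $\lambda Q_\omega(x_{j+1})$. The mirror image of this procedure handles a pair in the opposite order.

Suppose now that the row is $(\lambda^{j-1}Q_{\omega_i}(x_j))_{i=1}^{m-j+1}$. Duplicating its interior entries gives $m-j$ disjoint adjacent pairs, each containing both centers. Apply the procedure to the $i$th pair, with $\omega=\omega_i$ and with the thresholds multiplied by $\lambda^{j-1}$. The result is $(\lambda^jQ_{\omega_i}(x_{j+1}))_{i=1}^{m-j}$.

After $m-1$ stages, only $\lambda^{m-1}Q_{-1}(d_m)$ remains. Since $Q_{-1}$ takes the values $15,12,7$ at $0,1,2$, the last threshold can be $14\lambda^{m-1}$. A threshold in stage $j$ is at most $16\cdot2^{jB}$ and is preceded by at least $jB$ operations. The same holds for the last threshold with $j=m-1$. □

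**Lemma 6.2** *Consider the program of Lemma 6.1, and let $n\ge CR^2$. There are a node $\iota$ and a load $f$, affine in the initial row, such that for every admissible orbit*

$$u_\iota\ge2^{-CR^2}\ \text{ if } d_m=0,\qquad u_\iota=0\ \text{ otherwise}. \tag{6.1}$$

*This load satisfies $\|f\|_\infty\le72$ whenever the initial entries lie in $[0,16]$. For each fixed admissible orbit, (6.1) can also be achieved by an integer load with $\|f\|_\infty\le76$.*

*Proof:* *Step 1: Drawing the program.* Store the row obtained after $k$ operations at consecutive points of the antidiagonal $i+j=m-1+k$ of $\mathbb Z_{\ge0}^2$, ordered by $i$. An entry passes to the next antidiagonal along an edge going up or to the right. The four operations are drawn as follows.

* For (a), the duplicated entry uses both edges. Earlier entries go up and later entries go right.
* For (b), the first summand and all earlier entries go right, and the others go up.
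* For (c), earlier entries go right and later entries go up.
* For (d), all entries go up.

Call the occupied points *junctions*. The entry at a junction $X$ satisfies

$$H_X^\circ=\Big(\sum_{Y\to X}H_Y^\circ-\tau_X\Big)_+.$$

Here $\tau_X$ is minus the initial entry on level zero, the prescribed threshold where (d) is applied, and zero elsewhere. On level $k$, we have $0\le H^\circ_X\le16\cdot2^k$ and $|\tau_X|\le16\cdot2^k$.

*Step 2: The load.* Let $L$ be a large multiple of $4R$, and place the junction $(i,j)$ at the grid node $(L(i+1),L(j+1))$. Since $R\ge m$, the drawing fits in a square of side $CR^2$. Attach four straight *arms* to each junction. An arm along an edge of the drawing has length $L$ and joins two junctions. Every other arm has length $L/2$, and we assign the value zero to its far end.

Let $U_k:=(\rho^{-k}-\rho^k)/(2\sqrt3)$. These integers satisfy $U_0=0$, $U_1=1$, and $U_{k+1}=4U_k-U_{k-1}$. On an unloaded arm of length $\Lambda$ with end values $v,v'$, and with zero values beside the arm, the equilibrium values are

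$$(U_{\Lambda-k}v+U_kv')/U_\Lambda,\qquad0\le k\le\Lambda. \tag{6.2}$$

If $v,v'\ge0$, they lie between $0$ and $\max\{v,v'\}$. Put

$$\Delta:=4-4U_{L-1}/U_L,\qquad\delta:=(\Delta U_L)^{-1},$$

so that $c\rho^L\le\delta\le C\rho^L$. We apply the load $f_X:=-\Delta\delta^k\tau_X$ at a junction of level $k$, zero load in the interiors of the arms, and the load $-72$ at all other nodes.

*Step 3: The solution.* Eliminating the arms by (6.2) leads to

$$\Delta_Xv_X=\Big(f_X+U_L^{-1}\sum_{Y\sim X}v_Y\Big)_+,\qquad\Delta_X:=4-\sum_{\text{arms of }X}\frac{U_{\Lambda-1}}{U_\Lambda}, \tag{6.3}$$

where $Y\sim X$ means adjacency in the drawing. Since $U_{\Lambda-1}/U_\Lambda=\rho+O(\rho^{2\Lambda})$ and $\Lambda\ge L/2$, we have $\Delta_X=\Delta(1+O(\delta))$. Thus (6.3) is a complementarity problem with a symmetric, strictly diagonally dominant matrix with positive diagonal. It has a unique solution.

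Writing $v_X=\delta^kH_X$ on level $k$, we obtain

$$(1+O(\delta))H_X=\Big(\sum_{Y\to X}H_Y+\delta^2\sum_{X\to Y}H_Y-\tau_X\Big)_+. \tag{6.4}$$

Let $E_k$ be the maximum of $|H_X-H_X^\circ|$ on level $k$, with $E_{-1}:=0$, and let $E:=\max_kE_k$. Then

$$E_k\le2E_{k-1}+C\delta(E+2^R),\qquad\text{so}\qquad E\le C2^R\delta(E+2^R). \tag{6.5}$$

If $L/R$ is a sufficiently large constant, then $E\le\frac14$. Let $\iota$ be the last junction. If $G\ge1$, then $H_\iota\ge\frac34$. If $G\le-1$, the argument on the right of (6.4) is negative, so $H_\iota=0$.

Extend $v$ by (6.2) on the arms and by zero elsewhere. All its values lie in $[0,17]$, so the contact force is nonnegative at every node with load $-72$. Hence $v$ satisfies (2.2) on the entire grid, and (6.1) follows.

*Step 4: Integer loads.* A junction $X$ with $f_X\ne0$ has no edge on its left. Replace its left arm by a path that runs left for $L/4$ steps and then turns down into the $L\times L$ cell with upper right corner $X$. Let it wind through alternate columns of this cell, staying at distance at least two from the sides after its entrance. This gives a path of length $\Lambda\ge cL^2$ in which only consecutive nodes are adjacent. Different junctions use different cells.

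For $0\le k\le\Lambda$, let $\nu_k$ be a nearest integer to $-f_XU_k$, and put $w_k:=\nu_k+f_XU_k$. Then $w_0=0$ and $|w_k|\le\frac12$. Replace the load at $X$ by $-\nu_1$, and apply at the $k$th interior node of the path the load

$$4\nu_k-\nu_{k-1}-\nu_{k+1}=4w_k-w_{k-1}-w_{k+1}\in\{-3,\dots,3\}.$$

As before, nodes that are neither junctions nor interior to an arm receive the load $-72$. The equilibrium values on the path are now

$$w_k+(U_{\Lambda-k}v_X-U_kw_\Lambda)/U_\Lambda.$$

Since $w_1=\nu_1+f_X$, elimination gives (6.3) with $f_X$ replaced by $f_X-w_\Lambda/U_\Lambda$. For large $L/R$, we have $U_\Lambda^{-1}\le\delta^{R+1}$. The argument in (6.4) therefore changes by $O(\delta)$, and (6.5) and its consequences remain valid.

The values on the paths lie in $[-1,18]$, so the forces at the nodes with load $-72$ are still nonnegative. Let $\chi$ be the indicator vector of the interior nodes of the paths. Adding $\chi$ to the displacement and $K\chi$ to the load makes the displacement feasible. It changes neither the forces nor the values at the junctions, so (2.2) and (6.1) hold. The resulting load is integer and bounded by $76$. □

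**Theorem 6.1** *For every integer $1\le m\le cn^{1/4}$, there are a node $\iota$, parameters $s_0<\dots<s_{2^m}$, and a family of loads $f(s)$ of degree at most two with $\|f(s)\|_\infty\le1$ on $[s_0,s_{2^m}]$, such that the gaps $u_\iota(f(s_k))$ of the membrane are alternately zero and at least $2^{-Cm^4}$.*

*Proof:* Use orbits of length $m+1$ with all $a_{j,0}=0$, and take $b=6$. Then $R=O(m^2)$, and the first load of Lemma 6.2 is quadratic in $s=x_1$. List the numbers $\sum_{j=1}^{m+1}d_j16^{1-j}$ with $d_j\in\{0,1\}$ in increasing order. Their last digits alternate, so the assertion follows from Lemma 3.1(i) and (6.1), after dividing the load by $72$. □

## 7 Parallel Algorithms

We use a generous model, in which all work that depends only on the matrix is free. Let $P,D\ge1$ be integers.

**Definition 7.1** A *$(P,D)$-algorithm* keeps a real state vector of arbitrary finite length, initially $f$. Each *round* has two steps.

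1. Apply to the state a map whose components are polynomials of degree at most $D$, divided by a common polynomial of degree at most $D$ that does not vanish at the current state.
2. Observe the signs $(-,0,+)$ of at most $P$ components.

The maps, the tested components, and the decision to stop may depend arbitrarily on $K$ and on the signs observed so far. The output is either a contact set determined by these signs or a part of the state selected by them.

Already with $D=1$, one round can solve any number of linear problems with the matrix $K$ exactly, with Dirichlet and Neumann sets chosen from the earlier tests. It can also apply any fixed linear preconditioner or coarse grid projector.

An iteration of a primal-dual active set method takes $O(1)$ rounds with $D=1$. An inner iteration of the MPRGP and SMALBE-M algorithms used in [1] takes $O(1)$ rounds with $D=O(1)$ and $P=O(N^2)$. More generally, one step of $P$ processors performing real arithmetic and comparisons takes $O(1)$ rounds with $D=2$, if numerators and denominators are stored separately.

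**Lemma 7.1** *Let $f(s)$ have degree at most two, and let $\varepsilon\ge0$. Suppose that $u_\iota(f(s_k))$ is alternately zero and greater than $2\varepsilon$ at $s_0<\dots<s_{2^m}$. If a $(P,D)$-algorithm finds the contact set, or $u_\iota$ with error at most $\varepsilon$, within $T$ rounds for all $s\in[s_0,s_{2^m}]$, then*

$$\Phi:=(T+1)\log_2(5P)+(T+1)^2\log_2D\ \ge\ m. \tag{7.1}$$

*Proof:* If the output is an approximation of $u_\iota$, add one round that compares it with $\varepsilon$. In either case, consecutive parameters $s_k$ must produce different sequences of signs.

Consider an interval, possibly a single point, on which the signs from the first $j-1$ rounds are constant. On this interval, the state after round $j$ consists of polynomials in $s$ of degree at most $2D^j$ over a common nonvanishing denominator of degree at most $2D^j$. This follows by induction on clearing denominators.

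The tested numerators that are not identically zero have at most $2PD^j$ zeros in total. They split the interval into at most $4PD^j+1\le5PD^j$ intervals and points on which the new signs are constant. Therefore

$$2^m\le\prod_{j=1}^{T+1}5PD^j\le(5P)^{T+1}D^{(T+1)^2}.\qquad\square$$

## 8 Lower Bounds

**Theorem 8.1** *Let $0\le\varepsilon<1$. Suppose that a $(P,D)$-algorithm solves (2.1) for every load with $\|f\|_\infty\le1$ within $T$ rounds, with error at most $\varepsilon$ in the maximum norm. Then the quantity $\Phi$ of (7.1) satisfies*

$$\Phi\ge c\min\{N,\ \log(1/\varepsilon)\}\quad\text{for the cantilever satisfying (S)},$$

$$\Phi\ge c\min\{N^{1/8},\ (\log(1/\varepsilon))^{1/4}\}\quad\text{for the membrane},$$

*where $\log(1/0):=\infty$. The bounds with $\varepsilon=0$ also hold for algorithms that only find the contact set.*

*Proof:* Let $m$ be the integer part of a sufficiently small multiple of the respective minimum. If $m=0$, the assertion follows from $\Phi>2$. Otherwise, Theorem 5.1 or 6.1 applies and its nonzero gaps exceed $2\varepsilon$. Lemma 7.1 then gives $\Phi\ge m$. □

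In particular, finding the contact set requires the following numbers of rounds in the worst case.

| Algorithms | Cantilever | Membrane |
|---|---|---|
| $D=1$, $P=N^{O(1)}$ | $\Omega(N/\log N)$ | $\Omega(N^{1/8}/\log N)$ |
| $D=O(1)$, $P=N^{O(1)}$ | $\Omega(N^{1/2})$ | $\Omega(N^{1/16})$ |
| $D,P=N^{O(1)}$ | $\Omega(N^{1/2}/\sqrt{\log N})$ | $\Omega(N^{1/16}/\sqrt{\log N})$ |

The second row remains valid for $P\le2^{\sqrt N}$ in the case of the cantilever.

Definition 7.1 does not give direct access to the binary digits of the data. The next theorem covers algorithms that have such access.

**Theorem 8.2** *Given a load vector and an index $\iota\in\mathcal C$, deciding whether $u_\iota=0$ is P-complete in each of the following cases:*

(i) *the cantilever with rational loads, for every fixed rational matrix $S$ satisfying (S);*

(ii) *the membrane, even with integer loads satisfying $\|f\|_\infty\le76$.*

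*For an arbitrary fixed real matrix $S$ satisfying (S), problem (i) is P-hard under nonuniform NC reductions.*

*Proof:* Convex quadratic programs with rational data can be solved exactly in polynomial time [8], so (i) and (ii) belong to P. For hardness, take a NOR circuit and the coefficients of Lemma 3.1(ii). Adding an unused first gate if necessary, we may assume that $m$ is odd. We use the standard facts that iterated sums and products, division, and matrix powering are in NC [6].

For the cantilever, use Lemma 5.2. By (2.3) and Lemma 2.1, the contact status of $\iota$ is unchanged if the load (5.4) is computed with error at most $2^{-C'm^2}$, where $C'$ is large enough. The thresholds and the load are explicit sums, products, and quotients of the $a_{j,d}$ and of the fixed constants $r,\gamma,A_0,C_0,S_{ik}$, where $C_0$ may be taken to be an integer. They do not involve the unknown digits $d_j$. Thus the load is computable in NC from $O(m^2)$ binary digits of these constants.

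For rational $S$, the constants are algebraic, and their digits can be computed in NC by Newton's method from fixed initial approximations. For real $S$, the digits are built into the reducing circuit. In both cases, $u_\iota=0$ if and only if the last gate is true.

For the membrane, apply Lemma 6.1 with $b=4m+2$ and use the integer load of Lemma 6.2 with $x_1=0$. Then $R=O(m^3)$ and $n=O(m^6)$. The operations are read from the binary digits of the $\alpha_d$, and their positions in the drawing are obtained by prefix sums. The numbers $U_k$, $\delta^k$, $f_X$, and $\nu_k$ have polynomial length and can be computed in NC. By (6.1), $u_\iota=0$ if and only if the last gate is false. Since P is closed under complementation, this proves (ii). □

## 9 Comments and Conclusions

For two standard discretized bodies, we have proved that finding the contact interface takes many more parallel steps than solving a linear problem. In the model of Section 7, a linear problem takes one round, while the contact set of the cantilever takes $\Omega(\sqrt N)$ rounds for bounded $D$ and polynomial $P$. No preconditioner, coarse grid, or active set rule within that model removes the difference. In the bit model with rational matrices, the linear problems are in NC [3], whereas the contact problems are not unless $\mathrm P=\mathrm{NC}$.

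Theorem 8.2(ii) also applies to the divisible sandpile of Levine and Peres [10], whose odometer solves the five-point obstacle problem on $\mathbb Z^2$. Our solutions vanish near the boundary of the square. Assigning mass $1+f_i/100$ inside the square and zero outside therefore shows that it is P-hard to decide whether a given site ever topples, with masses from a fixed finite set. This does not address the planar question for the abelian sandpile left open in [12].

The results have two limitations. First, the decisive gaps are exponentially small. For polynomial $P$, Theorem 8.1 gives no growing bound at accuracy $N^{-O(1)}$, so the scalability at fixed precision proved in [1] is unaffected. Second, although the membrane occupies a fixed square, the elastic body becomes more slender as $N$ grows. We have not proved the corresponding bounds for a single elastic cube under mesh refinement, where the interaction between contact nodes decays only algebraically.
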